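# A Short Proof of Minimaxity in Variance Estimation for Strip-Plot Designs

Claude

*Autonomous unpublished manuscript*

*Abstract*: For strip-plot designs, Alqallaf, Huda and Mukerjee characterized the nonnegative quadratic variance estimators that are unbiased under between-block additivity, and deduced that the usual between-block estimator is uniquely minimax among them. Their proof rests on the full covariance structure of the design. We give a short proof, with no additional assumption, that follows the treatment received by a single unit in each block. No joint assignment probability for two units of a block is needed, so the proof also covers other designs with one replicate per block. A brief, separate derivation of the strip-plot covariance formula is included.

*Key words*: Between-block additivity; minimax bias; potential outcomes; quadratic estimator; randomization.

*2020 Mathematics Subject Classification*: 62K15.

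## 1. Introduction

When neither of two experimental factors can conveniently be varied from one unit to the next, it is common to arrange each block as a rectangle and to apply one factor along its rows and the other along its columns. This is a strip-plot design. Every block supplies one estimate of a given treatment contrast, and the spread of these estimates gives a conservative estimator of the variance of their mean. Alqallaf, Huda and Mukerjee (2019), hereafter AHM, showed that this variance estimator has a smaller maximum bias than any other nonnegative quadratic estimator that is unbiased under between-block additivity. The substance of their result is a characterization of all the competing estimators.

The object of this note is a simpler proof of that characterization, and hence of minimaxity. AHM first derive all covariances of the observed outcomes, by conditioning and three applications of a lemma on random permutations. They evaluate the resulting formula at three kinds of configurations of potential outcomes, factorize the matrix of the estimator, and finish with a fourth configuration. We use one family of configurations, in which all units of a block but one are alike. The only covariances needed are then those of the indicators of disjoint events, and every required constraint is read from one polynomial identity. Section 2 sets out the notation. Section 3 presents the results, numbered as in the arXiv version of AHM, to which all comparisons refer. The characterization and minimaxity are Theorems 3 and 4. Theorem 1, the covariance formula, is no longer needed for them, but we prove it too, so that all four theorems of AHM are covered. The proofs of Theorems 1 and 3 are in the appendix.

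Several ingredients come from earlier work. From AHM we retain the plan of testing the estimator on additive configurations to find the diagonal blocks of its matrix, and then invoking nonnegativity. We also retain their bias calculations and their closing eigenvalue argument, which follows Mukerjee, Dasgupta and Rubin (2018). Deducing the form of a nonnegative quadratic estimator from its zeros is a familiar device in survey sampling (Vijayan, 1975). The projection method used for Theorem 1 is classical (Nelder, 1965); see Zhao, Ding, Mukerjee and Dasgupta (2018) for split-plot designs, and Masoero et al. (2024) and Tian, Liu, Shi and Ding (2026) for related decompositions under row and column randomization. For matched pairs, the between-block estimator was studied by Imai (2008). Minimax bias has since been considered by Mukerjee and Dasgupta (2019) for unbalanced split-plot designs and by Bai et al. (2026) for finely stratified experiments. Both of these papers optimize over estimators of a prescribed form, whereas the task in Theorem 3 is to show that the form is forced. We know of no earlier proof of that theorem other than the one in AHM.

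## 2. Preliminaries

There are $B\ge2$ blocks, each an array of $n=PQ$ units in $P\ge2$ rows and $Q\ge2$ columns. In each block, the $P$ levels of one factor are allotted to the rows, and the $Q$ levels of another to the columns, by uniform random permutations. All $2B$ permutations are independent. A unit whose row gets level $p$ and whose column gets level $q$ receives the treatment combination $k=pq$. Except in Theorem 1, only two features of this randomization will be used:

(i) the assignments in different blocks are independent;

(ii) within a block, the $n$ treatment combinations are matched one-to-one with the $n$ units, and any given unit receives any given combination with probability $1/n$.

The unit in row $r$ and column $c$ of block $b$ has potential outcome $Y_b(rc;k)$ under combination $k$. These are fixed numbers, each ranging over an interval $T$ of positive, possibly infinite, length. Write $\mu_b(k)$ for the average of $Y_b(rc;k)$ over the units of block $b$, and $\mu_b$ for the $n\times1$ vector of these averages. Given a nonnull $n\times1$ vector $l$ whose elements sum to zero, the block-level and population-level contrasts are

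$$\tau_b=l'\mu_b,\qquad \tau=\sum_{b=1}^B\tau_b/B. \tag{1}$$

*Between-block additivity* means that, for all $k$ and $k^*$, the difference $\mu_b(k)-\mu_b(k^*)$ does not depend on $b$. It implies $\tau_1=\dots=\tau_B$.

Throughout, $\delta(\cdot,\cdot)$ is the Kronecker delta, $\otimes$ is the Kronecker product and $e$ is the $B\times1$ vector of ones. Among matrices of order $N$, $I_N$ is the identity, $K_N$ has every element $1/N$, and $C_N=I_N-K_N$. A nonnegative definite (nnd) matrix $M$ is understood to be symmetric. For such a matrix, $z'Mz=0$ implies $Mz=0$.

## 3. Main results

### 3.1 Contrast estimator

Let $y_b(k)$ be the outcome observed under combination $k$ in block $b$, and let $y_b$ be the $n\times1$ vector of these outcomes. By (ii), $E(y_b)=\mu_b$. The contrasts in (1) therefore have the unbiased estimators

$$\hat\tau_b=l'y_b,\qquad \hat\tau=\sum_{b=1}^B\hat\tau_b/B. \tag{2}$$

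Put $y=(y_1',\dots,y_B')'$, $\mu=(\mu_1',\dots,\mu_B')'$, $\hat\tau_{\rm vec}=(\hat\tau_1,\dots,\hat\tau_B)'$ and $\tau_{\rm vec}=(\tau_1,\dots,\tau_B)'$.

### 3.2 Sampling variance

By (i) and (2),

$$\operatorname{var}(\hat\tau)=\sum_{b=1}^B\operatorname{var}(\hat\tau_b)/B^2=\sum_{b=1}^B l'\operatorname{cov}(y_b)\,l/B^2. \tag{3}$$

To describe $\operatorname{cov}(y_b)$, take the two-way decomposition

$$Y_b(rc;k)=\mu_b(k)+f_b(r;k)+g_b(c;k)+w_b(rc;k), \tag{4}$$

where $f_b(r;k)$ and $g_b(c;k)$ are the deviations from $\mu_b(k)$ of the averages over row $r$ and column $c$, respectively. For a fixed block $b$ and combinations $k_1=p_1q_1$ and $k_2=p_2q_2$, the associated mean products are

$$M^{\rm row}=\frac{Q}{P-1}\sum_r f_b(r;k_1)f_b(r;k_2),\qquad M^{\rm col}=\frac{P}{Q-1}\sum_c g_b(c;k_1)g_b(c;k_2),$$

$$M^{\rm rowcol}=\frac{1}{(P-1)(Q-1)}\sum_{r,c}w_b(rc;k_1)w_b(rc;k_2).$$

**Theorem 1** (AHM). *With $\alpha=P\delta(p_1,p_2)-1$ and $\beta=Q\delta(q_1,q_2)-1$,*

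$$\operatorname{cov}\{y_b(k_1),y_b(k_2)\}=(\alpha M^{\rm row}+\beta M^{\rm col}+\alpha\beta M^{\rm rowcol})/(PQ).$$

None of the remaining proofs uses this formula.

### 3.3 Conservative variance estimator

Let $U$ be any symmetric matrix of order $B$ with all diagonal elements $1/B^2$. The $\hat\tau_b$ are independent with means $\tau_b$, so (3) gives

$$E(\hat\tau_{\rm vec}'U\hat\tau_{\rm vec})=\operatorname{var}(\hat\tau)+\tau_{\rm vec}'U\tau_{\rm vec}. \tag{5}$$

The between-block variance estimator is

$$\hat v_0=\frac{\sum_{b=1}^B(\hat\tau_b-\hat\tau)^2}{B(B-1)}=\hat\tau_{\rm vec}'U_0\hat\tau_{\rm vec},\qquad U_0=\frac{C_B}{B(B-1)}. \tag{6}$$

**Theorem 2** (AHM). $E(\hat v_0)=\operatorname{var}(\hat\tau)+\sum_{b=1}^B(\tau_b-\tau)^2/\{B(B-1)\}$.

*Proof.* The diagonal elements of $U_0$ equal $1/B^2$, so (5) applies. □

Thus the bias of $\hat v_0$ is never negative, and it is zero under between-block additivity.

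### 3.4 Characterization and minimaxity

Following AHM, let $V$ be the class of estimators $\hat v=y'Ay$, with $A$ a fixed nnd matrix of order $Bn$, that satisfy $E(\hat v)=\operatorname{var}(\hat\tau)$ for all potential outcomes in $T$ obeying between-block additivity. By (2), (6) and Theorem 2, this class contains $\hat v_0$. The central result is the following.

**Theorem 3** (AHM). *Let $\hat v\in V$.*

(a) *There is an nnd matrix $U$ of order $B$, with all diagonal elements $1/B^2$ and $Ue=0$, such that $\hat v=\hat\tau_{\rm vec}'U\hat\tau_{\rm vec}$.*

(b) *For arbitrary potential outcomes, the bias of $\hat v$ is $\tau_{\rm vec}'U\tau_{\rm vec}$.*

By part (b), the maximum bias over the sphere $\tau_{\rm vec}'\tau_{\rm vec}=\rho^2$ is $\rho^2$ times the largest eigenvalue of $U$. By part (a), the $B-1$ eigenvalues of $U$ on the orthogonal complement of $e$ sum to $\operatorname{tr}(U)=1/B$. The largest is therefore at least $1/\{B(B-1)\}$. Equality holds exactly when these eigenvalues all coincide, that is, when $U=U_0$. This proves the minimaxity theorem.

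**Theorem 4** (AHM). *For each $\rho>0$, the estimator $\hat v_0$ is the only member of $V$ that minimizes the maximum bias over $\{\tau_{\rm vec}:\tau_{\rm vec}'\tau_{\rm vec}=\rho^2\}$.*

*Remark 1.* As in AHM, the maximum is over the whole sphere. Every point of the sphere is attainable if $T$ is unbounded or $\rho$ is small. Otherwise, $\hat v_0$ is still minimax over the attainable part, by the averaging device of Kiefer (1975). That part is invariant under permutations of the blocks, and the average of $\Pi'U\Pi$ over all permutation matrices $\Pi$ is $U_0$. Each attainable bias of $\hat v_0$ is thus an average of attainable biases of $\hat v$ on the same sphere.

*Remark 2.* Since only (i), (ii) and $n\ge2$ enter their proofs, Theorems 2–4 hold for every design with these properties. Examples are matched pairs, randomized complete block designs, and split-plot or strip-split-plot designs randomized separately in blocks of one replicate each.

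## Appendix

**Proof of Theorem 1.** For $i=1,2$, let $X_i$ be the $P\times Q$ matrix with elements $Y_b(rc;k_i)$. Let $R(r,r^*)$ be the probability that levels $p_1$ and $p_2$ go to rows $r$ and $r^*$, respectively, and define $S(c,c^*)$ likewise for $q_1$, $q_2$ and the columns. The matrix $R$ equals $I_P/P$ if $p_1=p_2$, and $(PK_P-I_P)/\{P(P-1)\}$ otherwise. Treating $S$ in the same way, we have in all cases

$$PR=K_P+\frac{\alpha}{P-1}C_P,\qquad QS=K_Q+\frac{\beta}{Q-1}C_Q. \tag{A.1}$$

Rows and columns are randomized independently, so

$$E\{y_b(k_1)y_b(k_2)\}=\sum_{r,r^*,c,c^*}X_1(r,c)X_2(r^*,c^*)R(r,r^*)S(c,c^*)=\operatorname{tr}(X_1'RX_2S).$$

The four terms in (4), with $k=k_i$, are the $(r,c)$ elements of $K_PX_iK_Q$, $C_PX_iK_Q$, $K_PX_iC_Q$ and $C_PX_iC_Q$. Because $K_N$ and $C_N$ are symmetric and idempotent,

$$\operatorname{tr}(X_1'C_PX_2K_Q)=\operatorname{tr}\{(C_PX_1K_Q)'(C_PX_2K_Q)\}=(P-1)M^{\rm row}.$$

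The pairs $(K_P,K_Q)$, $(K_P,C_Q)$ and $(C_P,C_Q)$ likewise give $PQ\mu_b(k_1)\mu_b(k_2)$, $(Q-1)M^{\rm col}$ and $(P-1)(Q-1)M^{\rm rowcol}$. Substituting (A.1) now yields

$$PQ\,E\{y_b(k_1)y_b(k_2)\}=PQ\,\mu_b(k_1)\mu_b(k_2)+\alpha M^{\rm row}+\beta M^{\rm col}+\alpha\beta M^{\rm rowcol},$$

which is the assertion. □

**Proof of Theorem 3.** Part (b) follows from (a) and (5). We prove (a) in two steps.

*Step 1 (one marked unit per block).* Let $A_{bb}$ be the $b$th diagonal block of $A$, of order $n$, and let $d_b(k,k^*)$ denote the elements of the symmetric matrix $A_{bb}-ll'/B^2$. By (i) and (3), the bias of $\hat v=y'Ay$ is

$$\mu'A\mu+\sum_b\sum_{k,k^*}d_b(k,k^*)\operatorname{cov}\{y_b(k),y_b(k^*)\}. \tag{A.2}$$

Mark one unit in each block. Given $n\times1$ vectors $m,x_1,\dots,x_B$, set

$$Y_b(rc;k)=\begin{cases}m(k)+(n-1)x_b(k)&\text{at the marked unit},\\ m(k)-x_b(k)&\text{at every other unit}.\end{cases}$$

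Then $\mu_b=m$ for all $b$, so between-block additivity holds. Moreover, $y_b(k)=m(k)+x_b(k)\{nZ_b(k)-1\}$, where $Z_b(k)$ is the indicator of the event that the marked unit of block $b$ receives $k$. By (ii), these $n$ events are disjoint and each has probability $1/n$. Hence $\operatorname{cov}\{nZ_b(k),nZ_b(k^*)\}=n\delta(k,k^*)-1$, and (A.2) becomes

$$(e\otimes m)'A(e\otimes m)+\sum_b\sum_{k,k^*}\{n\delta(k,k^*)-1\}\,d_b(k,k^*)\,x_b(k)x_b(k^*). \tag{A.3}$$

The potential outcomes lie in $T$ whenever all $m(k)$ are near an interior point of $T$ and all $x_b(k)$ are near zero. Since $\hat v\in V$, the polynomial (A.3) in $(m,x_1,\dots,x_B)$ vanishes on a nonempty open set, so all its coefficients are zero. As $n\delta(k,k^*)-1$ is never zero, we obtain

$$A_{bb}=ll'/B^2\ \text{ for every } b,\qquad (e\otimes m)'A(e\otimes m)=0\ \text{ for every } m\in\mathbb R^n. \tag{A.4}$$

*Step 2 (use of nonnegativity).* Put $h=l/(l'l)$ and $H=I_B\otimes h$. Write $y-H\hat\tau_{\rm vec}=z_1+\dots+z_B$, where $z_b$ equals $y_b-h\hat\tau_b$ in block $b$ and is zero elsewhere. Since $l'(y_b-h\hat\tau_b)=0$, the first identity in (A.4) gives $z_b'Az_b=0$, and so $Az_b=0$. Therefore

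$$y'Ay=\hat\tau_{\rm vec}'U\hat\tau_{\rm vec},\qquad\text{where } U=H'AH.$$

The matrix $U$ is nnd, with diagonal elements $h'A_{bb}h=1/B^2$. Finally, $He=e\otimes h$, so the second identity in (A.4) with $m=h$ gives $e'Ue=0$, and hence $Ue=0$. □
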